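# RETRAINING BREAKS THE RATCHET: A FACTOR-TWO LAW FOR SELF-CENSORED CONFORMAL ALLOCATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An allocator that calibrates on its own usage logs never sees a value above the limit it set. With a frozen point model and a finite window, this is known to drive coverage to zero. We show that the same pipeline repairs itself once the model is retrained. Ordinary conformal calibration at level α, with no kill indicator, control arm or maximal allocation, settles at a kill rate of at most 2α. The rate is exactly 2α in the limit where refits differ only slightly.

We give three results. First, for any learner whose output law changes slowly and whose refits rarely tie, we prove the law with finite-sample error bounds from any initial state, including complete collapse. Neither convexity nor convergence of retraining is needed. Second, for plain least squares refitted on its latest censored batch, the population loop has a continuum of stable policies, and sampling noise selects the one with kill rate 2α. This persists under misspecification when α is small. Third, when small linear refits are chosen adversarially, the worst kill rate is determined by halfspace depth, and the sharp distribution-free factor becomes d+1.

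## 1. INTRODUCTION

A scheduler predicts how much memory a job needs, adds a calibrated margin, and kills the job if it exceeds the total. The log then shows the limit in place of the requirement. The simplest pipeline ignores this: it refits its model on the log, recalibrates on the log, and deploys again. What coverage does it end up with?

The paper *Allocate Beyond What You See* [1] answers the question for a frozen model. The largest residual in the calibration window can only fall, so coverage tends to zero. That paper repairs the loop by imputing +∞ for killed jobs or by reserving a control arm. It treats retraining as a further source of instability, controls it on a strongly convex surrogate, and leaves non-convex learners open.

We find that retraining removes the collapse. Suppose a fraction p of jobs is killed. Under the model that killed them, their logged residuals all equal the old margin and form an atom at the top of the pool. Refitting the model spreads this atom out, and on average half of it lands above the old margin. Calibration leaves a fraction α above the new margin. The margin therefore tends to rise when p/2 > α and to fall when p/2 < α. The size of a small perturbation sets the speed of this motion, but the resting point is always

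$$p=2\alpha .$$

This argument is only heuristic. Each margin depends on earlier margins, and each model is trained on labels truncated by earlier models, so successive allocations are not exchangeable.

**Contributions.** (1) For arbitrary learners trained on a long log, we prove finite-sample versions of the factor-two law. The calibration pool may span many models (Theorem 1) or just one (Theorem 2). (2) For regular parametric learners trained only on the latest batch, we prove that the kill rate is attracted to 2α from both sides (Theorem 3). This includes least squares with no added randomness (Proposition 1). (3) We characterize what adversarial refits can do (Theorem 4), which shows that some condition on the refits is necessary. In the regimes of Theorems 1–3, running the unmodified pipeline at level α/2 restores coverage 1−α, up to the stated errors.

## 2. RELATED WORK

**Collapse under self-censoring.** The spiral-down effect [2] and the low-provisioning trap [3] describe learners that deteriorate by ignoring censoring. The closest work is [1], whose loop we adopt. Its impossibility theorem covers every rule whose margin stays at or below the largest pooled residual, provided the model is fixed. Our rule satisfies that inequality in every round, so the fixed model is essential to the theorem.

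**Learning with censored feedback.** Kaplan–Meier inventory policies [4], adaptive conformal inference [5], and conformal methods for semi-bandit or censored feedback [6, 7, 8] all use the knowledge of which observations were missed. We know of no earlier coverage guarantee for an upper bound that is recalibrated on its own censored output without that knowledge.

**Performative prediction.** Repeated retraining converges under strong convexity and weak feedback [9], and online algorithms reach a randomized form of stability more generally [10]. Selective labels are treated at the population level in [11]. Here stability says little about coverage, because stable policies can have any kill rate above α. Theorem 3 is an instance of noise-induced drift along a manifold of fixed points [12, 13], and its proof uses the standard averaging method [14].

**Implicit exploration.** Covariate diversity can make greedy bandit algorithms explore [15]. Policy churn has been observed to do the same in reinforcement learning [16]. We quantify how much coverage such churn provides.

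**Other borrowed ideas.** The pair counting in Lemma 1 resembles the tournament argument behind the 1−2α guarantee of the jackknife+ [17]. There the factor two is a worst case, whereas here it is the typical outcome. Subsampling as an assumption-free stabilizer appears in [18]. The geometry of Theorem 4 parallels that of cycles in supermajority voting [19, 20].

## 3. PROBLEM SETUP

**Data and decision.** Jobs $(X,R)$ are i.i.d., with features $X$ and requirement $R$. Round $t$ deploys $a_t=\mu_t+Q_t$, a point model plus a scalar margin. The log stores only $X$ and $Z=R\wedge a_t(X)$, where $\wedge$ denotes the minimum.

**The loop.** Each round supplies $n$ calibration jobs. The pool at round $t$ holds those of the previous $K$ rounds. Assume $k=\alpha Kn$ is an integer. After fitting $\mu_t$, the allocator takes the usual split-conformal order statistic:

$$Q_t=\text{the $k$-th largest of } Z_i-\mu_t(X_i)\text{ over the pool}.\tag{1}$$

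A round may also run further jobs for training, although no proof needs the training and calibration sets to be disjoint.

**Goal.** We study the kill rate $p_t=\Pr(R>a_t(X)\mid a_t)$ of a fresh job. Inside probabilities we omit the argument $X$.

**Lemma 1 (pair counting).** *Let $(b,b')$ be an exchangeable pair of random functions, independent of the job, with $\Pr(|b-b'|\le\gamma)\le\omega$. For $|g|\le\gamma$,*

$$\Pr(R>b\wedge b')\le 2\Pr(R>b,\ b'+g>b)+\omega,$$
$$\Pr(R\ge b\wedge b')\ge 2\Pr(R\ge b,\ b'+g\ge b)-\omega .$$

*Proof.* If $R>b\wedge b'$ and $|b-b'|>\gamma$, then $\{R>b,\ b'+g>b\}$ occurs, or it occurs with $b,b'$ swapped. For the second bound, $\{R\ge b,\ b'+g\ge b\}$ and its swapped version both lie in $\{R\ge b\wedge b'\}$. They intersect only where $|b-b'|\le\gamma$. ∎

At $g=0$, the probabilities on the right are what calibration sets to α when $b$ is calibrated on jobs censored by $b'$.

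## 4. THE FACTOR-TWO LAW FOR ARBITRARY LEARNERS

### 4.1 TWO CONDITIONS ON RETRAINING

In this section $\alpha\le1/8$, and $R$ and all models take values in $[0,B]$. Models belong to a jointly measurable family with a standard Borel index. The initial pool is arbitrary subject to $Z\le B$. To keep the state bounded we replace (1) by its maximum with $-3B$. This floor gives no protection, since any margin below $-B$ kills every job.

Let $P_t$ be the law of $\mu_t$ given the history. We assume that the following hold almost surely in every round.

**(S) Slow variation.** $\mathrm{TV}(P_t,P_{t+1})\le\eta_t$, for a deterministic non-increasing sequence $\eta_t$.

**(C) Churn.** For independent $\mu,\mu'\sim P_t$ and fixed constants $\gamma>0$, $\omega\le1/4$,
$$\mathbb E_{\mu,\mu'}\ \sup_{z}\ \Pr\nolimits_X\big(|\mu(X)-\mu'(X)-z|\le\gamma\big)\le\omega .$$

Condition (S) holds with $\eta_t=m/t$ for every learner trained on $m$ records drawn with replacement from the accumulated log, if that log starts with at least one round's worth of records. The learner may be non-convex, discontinuous and arbitrarily sensitive to censoring.

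Condition (C) says that two refits do not differ by nearly the same constant on a large share of jobs. It fails for a frozen model and can be estimated from unlabeled features.

If $X\in\mathbb R^d$ is bounded and atomless, an arbitrarily small perturbation enforces (C) for any learner. Add $\sigma\zeta^\top x$ to its output, with $\zeta$ uniform on the unit ball, and enlarge the range accordingly. The square of the supremum in (C) is at most the probability that $\mu-\mu'$ agrees within $2\gamma$ at independent points $X,X'$. Integrating over $\zeta$ shows that we may take $\omega^2=\mathbb E\min\{1,C_d\gamma/(\sigma|X-X'|)\}$. This tends to zero with $\gamma$, whatever the log contains.

### 4.2 MANY MODELS PER POOL

Let $a_t'$ be a shadow allocation, formed from a second independent draw $\mu_t'\sim P_t$ calibrated on the same pool. It is used only in the analysis.

**Theorem 1 (finite-sample, distribution-free).** *Assume (S) and (C). Let $0<\varepsilon<\alpha$, $H=K(\lceil4B/\gamma\rceil+1)$ and $t\ge H$, and put*
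$$\mathcal E=2\varepsilon+\omega+2He^{-K\varepsilon^2/(4\alpha)}+H^2\eta_{t-H+1}.$$
*For every job distribution, every $n\ge1$ and every initial state,*
$$\Pr(R>a_t\wedge a_t')\le2\alpha+\mathcal E,\qquad \Pr(R\ge a_t\wedge a_t')\ge2\alpha-\mathcal E .$$
*In particular $\mathbb Ep_t\le2\alpha+\mathcal E$. If $R$ given $X$ has density at most $\Lambda$, then also*
$$\mathbb Ep_t\ge2\alpha-\mathcal E-\Lambda\,\mathbb E\|\mu_t-\mu_t'\|_\infty .$$

*(Proof: Appendix A. Monotonicity traps the loop between two barriers to which Lemma 1 applies.)*

The choice $\varepsilon^2=8\alpha\log H/K$, when admissible, gives
$$\mathcal E=\omega+O\big(\sqrt{\alpha\log H/K}\big)+H^2\eta_{t-H+1}.$$
Thus, if $\eta_t\to0$ and $\omega\to0$ as $\gamma\to0$ uniformly over logs,
$$\limsup_{K\to\infty}\ \limsup_{t\to\infty}\ \mathbb Ep_t\le2\alpha .$$
With a frozen model and continuous residuals, the inner limit is 1 for every $K$ [1]. The scale $\gamma$ enters the long-run error only through $\log H$, so churn as small as $e^{-o(K)}$ is enough.

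### 4.3 ONE MODEL PER POOL

Often the model is refitted once per batch and calibrated on the previous batch alone. The same law holds if the churn is small.

**Theorem 2 (batch retraining).** *Let $K=1$ and assume (S) and (C). Suppose $R$ given $X$ has density at most $\Lambda$. Suppose each $P_t$ is supported within sup-distance $s$ of some $[0,B]$-valued function, which may depend on the history. Let $\delta>0$ satisfy $16\omega\le\delta\le\alpha/2$, and let $H=\lceil16B/\gamma\rceil+1$. From every initial state, for $t\ge H$,*
$$\mathbb E|p_t-2\alpha|\le\delta+\Lambda\Big[2s+\frac{32s^2}{\gamma}\log\Big(2+\frac{64s^2}{\gamma^2}\Big)\Big]+4He^{-n\delta^2/32}+H^2\eta_{t-H+1}.$$

*(Proof: Appendix A.)*

For example, suppose (C) holds with $\omega=C\gamma/s$ at all small scales, and $\eta_t\to0$. Take $\gamma=\delta s/(16C)$ and optimize $\delta$. The long-run error is then of order $\sqrt s+n^{-1/2}$, up to factors logarithmic in $n/s$. The models need not be accurate; they need only be close to one another.

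## 5. RETRAINING ON THE LATEST BATCH

We now drop (S), (C) and the floor. Each model is trained only on records censored by its immediate predecessor, and the only randomness is that of the jobs.

### 5.1 A CONTINUUM OF STABLE POLICIES

Let $K=1$, $\alpha<1/2$ and $a_t(x)=Q_t+\theta_t^\top x$; any fitted intercept is absorbed by (1). Assume $X$ has a density that is positive exactly on a convex body, with $|X|\le L$. Assume $R$ given $X$ has an everywhere positive density bounded by $\Lambda$.

Write $z_t=(Q_t,\theta_t)$. Call a learner *regular* if
$$\theta_{t+1}=T(z_t)+\xi_t/\sqrt n,$$
where $T$ is continuously differentiable, the law of $\xi_t$ given the history depends only on $z_t$ and $n$, and the following hold locally uniformly in $z_t$:

- $\Pr(|\xi_t|>\log^2n)$ decays faster than every power of $n$.
- The law of $\xi_t\mathbf 1\{|\xi_t|\le\log^2n\}$ converges in Wasserstein-1 distance to $N(0,\Sigma(z_t))$, with $\Sigma$ continuous and positive definite.

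Let $\theta(q)$ be a continuous curve solving $T(q,\theta)=\theta$, and let $p(q)$ be the kill rate of $a^q(x)=q+\theta(q)^\top x$. Whenever $p(q)>\alpha$, the policy $a^q$ is a fixed point of the population loop. Indeed, the model reproduces itself, and the logged residuals have an atom of mass $p(q)$ at their maximum $q$.

### 5.2 SAMPLING NOISE SELECTS 2α

Along the curve, put $M=\partial_\theta T$ and $u=\partial_qT$. Call a compact interval $J$ *admissible* if $p(q^\star)=2\alpha$ at some interior point $q^\star$ and, throughout $J$,
$$p(q)>\alpha,\qquad \|M\|+2L|u|<1.\tag{2}$$

**Theorem 3 (selection).** *Let a regular learner start at $a^{q_0}$, with $q_0$ in the interior of an admissible interval. For all $\varepsilon>0$ and $A\ge1$ there is $C$ such that, as $n\to\infty$,*
$$\Pr\big(|p_t-2\alpha|\le\varepsilon\ \text{ for all } C\sqrt n\le t\le n^A\big)\to1 .$$

*(Proof: Appendix B. On the time scale $\sqrt n$, the margin follows a drift with the sign of $p(q)-2\alpha$.)*

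**Proposition 1 (least squares).** *Suppose $\mathbb EX=0$, $\mathrm{Cov}\,X=I$ and $R$ is sub-Gaussian. Least squares with an intercept, fitted on $n$ records of the latest round, is regular. It has a unique curve $\theta(q)$, along which $p(q)$ takes every value in $(0,1)$. Theorem 3 applies in each of these cases:*

1. *$R$ is linear in $X$ plus independent noise, and $\alpha<p(q_0)<1$.*
2. *The regression is arbitrarily misspecified, $\alpha<1/(6L^2)$, and $\alpha<p(q_0)<1/(3L^2)$.*

*(Proof: Appendix B.)*

For instance, take case 1 with α = 5%. A policy that kills 99% of jobs recovers to 10%, and a policy that kills 6% deteriorates to 10%. The limit depends on neither the noise law nor the feature law.

## 6. ADVERSARIAL RETRAINING

Is any perpetual change of model enough? Let $K=1$ and $\mu_t(x)=\bar\mu(x)+\theta_t^\top x$, where $\bar\mu$ is fixed and the $\theta_t\in\mathbb R^d$ are arbitrary with $|\theta_t|\le s$. Assume only that $X$ has a density and $|X|\le L$. We use the population version of (1), which satisfies
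$$\Pr(R>a_{t+1},\,a_t>a_{t+1})\le\alpha\le\Pr(R\ge a_{t+1},\,a_t\ge a_{t+1}).\tag{3}$$
With $r=R-\bar\mu(X)$, define the maximal halfspace depth of the jobs killed at level $q$:
$$\mathrm{dep}(q)=\sup_{x}\inf_{|e|=1}\Pr\big(r>q,\ e^\top(X-x)\le0\big).$$

**Theorem 4 (depth determines the worst case).** *From any initial margin:*

1. *If $\mathrm{dep}(q)>\alpha$, every sequence with $\sum_t|\theta_{t+1}-\theta_t|=\infty$ has $p_t\le\Pr(r>q-4Ls)$ for all large $t$.*
2. *If $\mathrm{dep}(q)<\alpha$, some non-constant periodic sequence has $p_t\ge\Pr(r>q+3Ls)$ for all large $t$.*

*(Proof: Appendix C.)*

Let $r$ be continuous and let $s\to0$. Lower bounds on depth then give the following.

| job distribution | $\mathrm{dep}(q)/\Pr(r>q)$ | long-run kill rate |
|---|---|---|
| arbitrary | $\ge1/(d+1)$ | $\le(d+1)\alpha$ |
| $(X,r)$ log-concave | $\ge1/\mathrm e$ | $\le\mathrm e\,\alpha$ |
| $d=1$, or $X$ symmetric and independent of $r$ | $=1/2$ | $\le2\alpha$ |

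The first row is the centerpoint theorem [21]. In the second, $X$ given $r>q$ is log-concave, so every halfspace containing its mean has mass at least $1/\mathrm e$ [20]. The third uses the median or the center of symmetry.

The factor $d+1$ is sharp. Let $X$ be independent of $r$ and spread equally over small balls at the vertices of a simplex. Every point has a barycentric coordinate at least $1/(d+1)$, and the corresponding halfspace meets at most one ball. Part 2 then gives kill rates approaching $\min\{1,(d+1)\alpha\}$. In high dimension, adversarial refits can therefore cause collapse.

## 7. DISCUSSION AND LIMITATIONS

- **Residuals must be recomputed.** Rule (1) scores old jobs with the new model. If residuals are stored once and never updated, the ratchet of [1] still applies.
- **Recovery can be slow.** Our burn-in bounds are large when churn is small, and we assume a stationary job law. The completion rule of [1] remains appropriate when exact coverage is needed immediately.
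- **Open regimes.** For general learners we do not treat large churn with few models per pool, or fast feedback outside condition (2). Theorem 3 covers polynomial horizons.
- **No experiments.** We have not measured (C) for a production learner.

## 8. CONCLUSION

A self-censoring allocator can detect a killed job only when its next allocation for that job would be lower. Under random refits this happens about half the time, so calibration to α settles at 2α. We proved this law for arbitrary learners on long logs and for least squares on its own latest batch. For adversarial linear refits, halfspace depth takes the place of the one half.

## APPENDIX A. PROOFS FOR SECTION 4

Condition (C) forces $\gamma<B$, and all margins lie in $[-3B,B]$.

**Reduction to i.i.d. models.** Put $t_0=t-H+1$, condition on the history before round $t_0$, and write $P=P_{t_0}$. In each round $j\in[t_0,t]$, draw $(\mu_j,\tilde\mu_j)$ from a maximal coupling of $P_j$ and $P$. Do the same for the shadow model.

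Given everything earlier, $\tilde\mu_j$ has law $P$ and the jobs of round $j$ are fresh. So the $\tilde\mu_j$ are i.i.d. and independent of the uncensored jobs of these rounds. By (S), the probability of any mismatch is at most $H^2\eta_{t_0}$. Below, probability estimates concern the $\tilde\mu_j$, and pathwise inequalities are used on the event of no mismatch. We drop the tildes.

**Lemma 2 (barriers).** *Let $0<\beta\le1/4$ and $|g|\le\gamma$. There is a measurable function $c(\mu)\in[-3B,B]$ with the following properties. Put $b_\mu=\mu+c(\mu)$, and let $b,b'$ correspond to two independent draws from $P$. For every model $\mu$,*
$$\Pr(R>b_\mu,\ b'+g>b_\mu)\le\beta\le\Pr(R\ge b_\mu,\ b'+g\ge b_\mu).\tag{4}$$
*Consequently $\Pr(R>b\wedge b')\le2\beta+\omega$ and $\Pr(R\ge b\wedge b')\ge2\beta-\omega$.*

*Proof.* Let $U(Y)=\max\{y:\Pr(Y\ge y)\ge\beta\}$. This functional is monotone and satisfies $\Pr(Y>U(Y))\le\beta$. It commutes with finite decreasing limits, because $Y_l\downarrow Y$ implies $\{Y\ge y\}=\bigcap_l\{Y_l\ge y\}$.

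Set $c_0=+\infty$ and, with $\mu'\sim P$,
$$c_{l+1}(\mu)=U\big(R\wedge(\mu'(X)+c_l(\mu')+g)-\mu(X)\big).$$
The sequence decreases, and $c_l\le B$ is finite for $l\ge1$. Since $c_l\le c_{l-1}$, the left inequality in (4) holds for the allocations built from $c_l$. Condition (C) applies to them, since it allows a shift that depends on $(\mu,\mu')$. By Lemma 1 their kill probability is at most $2\beta+\omega\le3/4$.

A margin below $-B$ kills every job, so $\Pr(c_l(\mu')\ge-B)\ge1/4\ge\beta$. On that event the argument of $U$ is at least $-3B$, so $c_{l+1}\ge-3B$. The limit $c$ is therefore a bounded fixed point, which gives (4). Lemma 1 gives the rest. ∎

**Proof of Theorem 1.** Let $c^-$ come from Lemma 2 with $(\beta,g)=(\alpha+\varepsilon,-\gamma)$, and let $c^+$ come from $(\alpha-\varepsilon,\gamma)$. Write $b_j^\pm=\mu_j+c^\pm(\mu_j)$, and let $j(i)$ be the round of job $i$. Call round $j\ge t_0+K$ *good* if, in its pool:

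- at least $k$ jobs satisfy $R_i\ge b_j^-(X_i)$ and $b^-_{j(i)}(X_i)-\gamma\ge b_j^-(X_i)$;
- fewer than $k$ jobs satisfy $R_i>b_j^+(X_i)$ and $b^+_{j(i)}(X_i)+\gamma>b_j^+(X_i)$.

*Concentration.* Given $\mu_j$, each count divided by $Kn$ is an average of $K$ independent $[0,1]$-valued variables, one for each pooled round. By (4) their means are at least $\alpha+\varepsilon$ and at most $\alpha-\varepsilon$, respectively. Apply the Chernoff–Hoeffding bound with $\mathrm{KL}(x\|y)\ge(x-y)^2/(2\max\{x,y\})$. A round fails to be good with probability at most $2e^{-K\varepsilon^2/(4\alpha)}$. We need at most $H$ such events, counting one for the shadow model. Assume they all hold.

*Contraction.* Suppose $D\ge0$ and $b_l^--D\le a_l\le b_l^++D$ for every round $l$ in the pool of round $j$. Each job counted in the first condition has
$$Z_i\ge b_j^-(X_i)\wedge\big(b_j^-(X_i)+\gamma-D\big)=b_j^-(X_i)-(D-\gamma)^+ .$$
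Each job not counted in the second has $Z_i\le b_j^+(X_i)+(D-\gamma)^+$. Taking the $k$-th largest residual gives
$$b_j^--(D-\gamma)^+\le a_j\le b_j^++(D-\gamma)^+ .$$
The floor does not affect this, because $c^+\ge-3B$.

The first $K$ rounds satisfy the bounds with $D=4B$. By induction, the $l$-th following block of $K$ rounds satisfies them with $D=(4B-l\gamma)^+$. Hence $b_t^-\le a_t\le b_t^+$, and the same holds for the shadow. The last two inequalities of Lemma 2 now give the first display of the theorem.

*A single allocation.* By symmetry, $\Pr(R>a_t\wedge a_t')=\mathbb Ep_t+\chi/2$, where $\chi$ is the probability that exactly one of the two allocations kills the job. Order statistics are 1-Lipschitz, so $\|a_t-a_t'\|_\infty\le2\|\mu_t-\mu_t'\|_\infty$. Under the density bound, ties with $R$ have probability zero and $\chi\le2\Lambda\,\mathbb E\|\mu_t-\mu_t'\|_\infty$. ∎

**Proof of Theorem 2.** Put $\nu=e^{-n\delta^2/32}$. Since $H\ge17$, the bound is trivial unless $\nu\le1/16$. Let $\bar\mu$ be the center of $P$ and let $r=R-\bar\mu(X)$, which has density at most $\Lambda$. Fix a sign $\sigma=\pm1$ and choose $q\in[-B,B]$ with $\Pr(r>q)=2\alpha+\sigma\delta$.

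Let $A_j$ be the set of calibration jobs in round $j$ with $r_i>q$. Call the round *typical* if $|A_j|$ is within $\delta n/2$ of its mean. This fails with probability at most $2\nu$, and it implies $|A_j|\ge k$. Put $\Delta_i=\mu_j(X_i)-\mu_{j+1}(X_i)$. In a typical round let $Y_j$ be the $k$-th largest $\Delta_i$ over $A_j$, and otherwise let $Y_j=0$.

*Drift.* Swapping $\mu_j$ and $\mu_{j+1}$ preserves the joint law and negates every $\Delta_i$. Therefore
$$2\,\mathbb EY_j=\mathbb E\big[(\text{$k$-th largest}-\text{$k$-th smallest})\,;\ \text{typical}\big].$$
In a typical round $\sigma(|A_j|-2k)\ge\delta n/2$. So $\sigma$ times this difference is nonnegative, and the closed interval between the two order statistics contains at least $\delta n/2$ values.

By (C) and Markov's inequality, with probability at least $3/4$ over the two models, every interval of length $2\gamma$ has $\Delta$-mass below $\delta/4$. The Dvoretzky–Kiefer–Wolfowitz inequality then puts fewer than $\delta n/2$ of the $n$ values in every such interval, except with probability $2\nu$. Hence
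$$\sigma\,\mathbb EY_j\ge\gamma(3/4-4\nu)\ge\gamma/2 .$$

*Recursion.* Every job in $A_j$ has $Z_i\ge\mu_j(X_i)+Q_j\wedge(q-s)$. Every job outside $A_j$ has new residual at most $q+s$. Every job has new residual at most $Q_j+\Delta_i$. In a typical round, therefore,
$$Q_j\wedge(q-s)+Y_j\le Q_{j+1}\le\max\{q+s,\ Q_j+Y_j\}.$$
For either sign, $S_j=(\sigma(q-Q_j)-s)^+$ satisfies $S_{j+1}\le(S_j-\sigma Y_j)^+$, and $S_{t_0}\le4B$. Put $V_l=\sigma\sum_{j=t-l}^{t-1}Y_j$. If all rounds are typical, then
$$S_t\le S^\sigma:=\max\Big\{0,\ \max_{1\le l<H}(-V_l),\ 4B-V_{H-1}\Big\}.$$

*Tail bound.* We have $|Y_j|\le2s$, and the $Y_j$ of each parity are independent. Take $\lambda=\gamma/(16s^2)$. Cauchy–Schwarz and Hoeffding's lemma give
$$\mathbb Ee^{-\lambda V_l}\le e^{l(-\lambda\gamma/2+4\lambda^2s^2)}=e^{-l\lambda\gamma/4}.$$
Since $(H-1)\gamma/4\ge4B$, summing gives $\mathbb Ee^{\lambda S^\sigma}\le2+64s^2/\gamma^2$. By Jensen's inequality, $\mathbb ES^\sigma\le\lambda^{-1}\log(2+64s^2/\gamma^2)$.

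Finally, $|a_t-\bar\mu-Q_t|\le s$. If all rounds are typical for both signs, then
$$|p_t-2\alpha|\le\delta+\Lambda(2s+S^{+1}+S^{-1}).$$
Take expectations and add the failure probabilities. ∎

## APPENDIX B. PROOFS FOR SECTION 5

**Setup and notation.** Condition (2) gives $\lambda:=L|u|/(1-\|M\|)<1/2$. The implicit function theorem gives $\theta'(q)=(I-M)^{-1}u$, so $\partial_qa^q(x)\ge1-\lambda>0$. Thus $p$ is strictly decreasing on $J$.

For $v\ne0$, define $G_q(v)$ by
$$\Pr\big(R>a^q(X),\ -v^\top X>G_q(v)\big)=\alpha,$$
and put $G_q(0)=0$. The features of killed jobs have a positive density on a convex body, so this quantile is unique. It is jointly continuous in $(q,v)$, and it is positively homogeneous and $L$-Lipschitz in $v$.

For fixed $q$, consider the *frozen chain*
$$v_t=w_t+\zeta_t,\qquad w_{t+1}=Mv_t+uG_q(v_t)-\zeta_t,\tag{5}$$
where the $\zeta_t$ are i.i.d. $N(0,\Sigma(q,\theta(q)))$. The update contracts in $w_t$ with modulus $\|M\|+L|u|<1$. It therefore has a unique stationary solution, which is an integrable function of the past noise. Define $\Gamma(q)=\mathbb EG_q(v_t)$ under this solution.

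**Lemma 3 (sign of the drift).** *The function $\Gamma$ is continuous on $J$ and has the sign of $p(q)-2\alpha$.*

*Proof.* Drive the chains at $q$ and $q'$ with the same standard normal variables. Uniform contraction and continuity of the coefficients make their stationary $L^1$ distance tend to zero as $q'\to q$. This proves continuity.

Now fix $q$, write $G=G_q$, and put $\bar G(v)=-G(-v)$. With $\beta=\alpha/p(q)$, these are the upper $\beta$-quantile and upper $(1-\beta)$-quantile of $-v^\top X$ among killed jobs. So $G(v)-\bar G(v)$ has the sign of $p(q)-2\alpha$ for every $v\ne0$.

Let $\bar v_t$ be the stationary solution of (5) with $\bar G$ in place of $G$ and the same noise. Then $-\bar v_t$ solves (5) with noise $-\zeta_t$, which has the same law as $\zeta_t$. Hence $\mathbb E\bar G(\bar v_t)=-\Gamma$. Put
$$D_t=G(v_t)-\bar G(\bar v_t),\qquad I_t=G(\bar v_t)-\bar G(\bar v_t),$$
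so that $\mathbb ED_t=2\Gamma$. Subtracting the two recursions gives $v_{t+1}-\bar v_{t+1}=M(v_t-\bar v_t)+uD_t$. By stationarity,
$$\mathbb E|D_t-I_t|\le L\,\mathbb E|v_t-\bar v_t|\le\lambda\,\mathbb E|D_t|\le\lambda\,\mathbb E|I_t|+\lambda\,\mathbb E|D_t-I_t| .$$
Thus $|2\Gamma-\mathbb EI_t|\le\frac{\lambda}{1-\lambda}\mathbb E|I_t|$, where $\lambda/(1-\lambda)<1$. Since $\bar v_t\ne0$ almost surely, $I_t$ almost surely has the sign of $p(q)-2\alpha$. So does $\Gamma$. ∎

**Proof of Theorem 3.** All $o(\cdot)$ terms are uniform in the round and the state. Put $\ell=\log^2n$. Choose a compact neighborhood $\mathcal N$ of the arc $\{(q,\theta(q)):q\in J\}$ on which $\|\partial_\theta T\|+L|\partial_qT|\le\rho<1$ and the kill rate exceeds α by a fixed amount. For the actual loop, define
$$v_t=\sqrt n(\theta_{t+1}-\theta_t),\qquad g_t=\sqrt n(Q_{t+1}-Q_t),\qquad w_t=\sqrt n(T(z_t)-\theta_t).$$
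Then $v_t=w_t+\xi_t$ and $w_0=0$.

Call round $t$ *good* if $|\xi_t|\le\ell$ and the empirical law of its uncensored calibration jobs is within $n^{-1/4}$ of the true law on every intersection of two halfspaces in $\mathbb R^{d+1}$. For $z_t\in\mathcal N$, regularity and the Vapnik–Chervonenkis inequality make the conditional failure probability smaller than every power of $n$.

*One calibration step.* Let $z_t\in\mathcal N$, let the round be good, and put $\delta=\theta_{t+1}-\theta_t$. By (1), $Q_{t+1}-Q_t$ is the $k$-th largest of
$$Y_i=-\delta^\top X_i-(a_t(X_i)-R_i)^+ .$$
All $Y_i$ are at most $L|\delta|$. For large $n$ at least $k$ jobs are killed, and these have $Y_i\ge-L|\delta|$. Hence $|g_t|\le L|v_t|$.

Suppose also that $0<|\delta|=o(1)$ and $z_t=(q,\theta(q))+o(1)$ for some $q\in J$. Put $e=\delta/|\delta|$. For $|y|\le L+1$, the event $\{Y>y|\delta|\}$ contains $\{R>a_t,\ -e^\top X>y\}$. The difference lies in the slab $\{0\le a_t-R\le(2L+1)|\delta|\}$, which has probability $o(1)$. The empirical frequency of $\{Y>y|\delta|\}$ is therefore
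$$\Pr(R>a^q,\ -e^\top X>y)+o(1).$$
This probability is continuous in $(q,e,y)$ and crosses α strictly at $y=G_q(e)$. By compactness,
$$g_t=G_q(v_t)+o(|v_t|).\tag{6}$$
If $\delta=0$, both sides vanish.

*Staying near the curve.* We have the identity
$$w_{t+1}=\sqrt n\big(T(z_{t+1})-T(z_t)\big)-\xi_t .$$
We claim that, while rounds are good and the margin remains in $J$,
$$|w_t|\le\frac{2\ell}{1-\rho},\qquad|\theta_t-\theta(Q_t)|\le\frac{|w_t|}{(1-\rho)\sqrt n}.$$
Suppose these bounds hold at $t$. Then $z_{t+1}-z_t=O(\ell/\sqrt n)$, so the segment between the two states lies in $\mathcal N$. Hence $|w_{t+1}|\le\rho|v_t|+|\xi_t|\le\rho|w_t|+2\ell$, which gives the first bound at $t+1$. The second follows because $T(Q_{t+1},\cdot)$ is a $\rho$-contraction near its fixed point $\theta(Q_{t+1})$.

Together with (6), the identity now gives, for any $q\in J$ with $q=Q_t+o(1)$,
$$w_{t+1}=M(q)v_t+u(q)G_q(v_t)-\xi_t+o(|v_t|).\tag{7}$$

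*Averaging.* Fix a compact interval $J'\subset\operatorname{int}J$ whose interior contains $q_0$ and $q^\star$. Let $\mathcal F_t$ be the history before round $t$. Let $\Omega_t\in\mathcal F_t$ be the event that all earlier rounds were good and $Q_0,\dots,Q_t\in J$. Put $\hat g_t=g_t\mathbf 1\{\Omega_t,\ \text{round $t$ good}\}$, so that $|\hat g_t|=O(\ell)$. Let $h=\lceil\ell\rceil$.

Suppose $\Omega_t$ holds and $q=Q_t\in J'$. Unless a bad round occurs, the state moves by $o(1)$ over the next $h+1$ rounds. Start a frozen chain $\tilde w$ at time $t$ in an independent stationary state. In each round, couple its Gaussian noise to the truncated $\xi_j$ with conditional $L^1$ error $o(1)$. Put $E_j=\mathbb E[|w_j-\tilde w_j|\mathbf 1_{\Omega_j}\mid\mathcal F_t]$. The frozen chain has bounded first moment, so (5) and (7) give
$$E_{j+1}\le(\rho+o(1))E_j+o(1),\qquad E_t=O(\ell).$$
Thus $E_{t+h}=o(1)$, and (6) yields
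$$\mathbb E[\hat g_{t+h}\mid\mathcal F_t]=\Gamma(Q_t)+o(1).$$

Along each residue class modulo $h+1$, the variables $\hat g_{t+h}-\mathbb E[\hat g_{t+h}\mid\mathcal F_t]$ are martingale differences of size $O(\ell)$. Fix $C$, and consider all intervals of length at most $C\sqrt n$ within $[0,n^A]$. By Azuma's inequality and a union bound, with probability tending to one the sum over every such interval is $O(n^{1/4}\ell^3)$. With probability tending to one, no bad round occurs before time $n^A$ or the exit from $J$. Shifting an interval by $h$ changes its sum by $O(\ell^2)$. Hence, simultaneously for all such intervals up to the exit from $J'$,
$$Q_{t_2}-Q_{t_1}=\frac1{\sqrt n}\sum_{t_1\le t<t_2}\Gamma(Q_t)+o(1).\tag{8}$$

*Convergence.* Fix a small $\varepsilon'>0$. By Lemma 3, on the part of $J'$ at distance at least $\varepsilon'$ from $q^\star$, the drift $\Gamma$ points toward $q^\star$ with magnitude at least some $c>0$. Take $C=2|J|/c$.

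Steps are $o(1)$, so a stretch of rounds spent in this part stays on one side of $q^\star$. By (8), it lasts fewer than $C\sqrt n$ rounds and never moves more than $o(1)$ farther from $q^\star$ than it began. The margin therefore never leaves $J'$. It comes within $\varepsilon'$ of $q^\star$ by time $C\sqrt n$, and then stays within $2\varepsilon'$ until time $n^A$. Since $p_t=p(Q_t)+o(1)$ and $p$ is continuous, the theorem follows. ∎

**Proof of Proposition 1.** *Regularity.* For $a(x)=q+\theta^\top x$ and $Z=R\wedge a(X)$, the population slope is $T=\mathbb E[XZ]$. It is continuously differentiable, with
$$M=\mathbb E[XX^\top\mathbf 1\{R>a\}],\qquad u=\mathbb E[X\mathbf 1\{R>a\}].$$
Let $Y=Z-\mathbb EZ-T^\top X$, and let $\hat S$ be the sample covariance of $X$. Then $\xi=\hat S^{-1}\sqrt n\,\widehat{\mathrm{Cov}}(X,Y)$.

The variables $X$, $Y$ and $XY$ are centered and sub-Gaussian, locally uniformly in the state. Also $\|\hat S^{-1}\|\le2$ except with exponentially small probability. This gives the tail condition and a bounded second moment for the truncated $\xi$. Along any convergent sequence of states, the Lindeberg theorem gives the limit $N(0,\mathbb E[Y^2XX^\top])$. The moment bound upgrades this to Wasserstein-1 convergence. The covariance is continuous in the state, and it is positive definite because $Z$ is non-degenerate given $X$.

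*The curve.* Since $\mathbb E[Xa(X)]=\theta$, the equation $T=\theta$ reads $\mathbb E[X(a-R)^+]=0$. This is the first-order condition for minimizing
$$V_q(\theta)=\mathbb E\big[((q+\theta^\top X-R)^+)^2\big].$$
The function $V_q$ has positive definite Hessian, and it is coercive because $X$ is centered and non-degenerate. Its minimizer $\theta(q)$ is therefore unique and continuous.

As $q\to-\infty$, we have $V_q(\theta(q))\le V_q(0)\to0$, and the density bound gives $p(q)\to1$. As $q\to\infty$, the convex functions $y\mapsto V_q(qy)/q^2$ converge to $\mathbb E[((1+y^\top X)^+)^2]$, whose unique minimizer is $0$. So $\theta(q)/q\to0$ and $p(q)\to0$.

*The two cases.* In case 1, $\theta(q)$ is the true slope, $u=0$ and $M=p(q)I$. So (2) holds whenever $p(q)>\alpha$. In case 2, $\|M\|\le L^2p$ and $|u|\le Lp$, so $\|M\|+2L|u|\le3L^2p$. The function $p$ is then strictly decreasing wherever $p<1/(3L^2)$, so that region is a half-line. In both cases some admissible interval contains $q_0$ in its interior. ∎

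## APPENDIX C. PROOF FOR SECTION 6

**Proof of Theorem 4.** Write $A=\{r>q\}$ and $\delta_t=\theta_{t+1}-\theta_t$.

*Part 1.* Choose a point $x_0$ of depth greater than α. Necessarily $|x_0|\le L$. By continuity and compactness of the sphere, there is $c>0$ with
$$\Pr\big(A,\ e^\top(X-x_0)<-c\big)>\alpha\quad\text{for all }|e|=1 .$$
Put $h_t=Q_t+\theta_t^\top x_0$, so that $|a_t-\bar\mu-h_t|\le2Ls$. If $h_{t+1}\le q-2Ls$, then $a_{t+1}$ kills every job in $A$, and (3) gives
$$\Pr\big(A,\ h_{t+1}-h_t+\delta_t^\top(X-x_0)<0\big)\le\alpha .$$
This forces $h_{t+1}-h_t\ge c|\delta_t|$, including when $\delta_t=0$. In every round, therefore,
$$h_{t+1}\ge\min\{q-2Ls,\ h_t+c|\delta_t|\}.$$
Since $\sum_t|\delta_t|=\infty$, we have $h_t\ge q-2Ls$ for all large $t$. Hence $a_t\ge\bar\mu+q-4Ls$.

*Part 2.* If $Q_{t+1}>q+Ls$, then $\{R\ge a_{t+1}\}\subseteq A$, and (3) gives
$$\Pr\big(A,\ \delta_t^\top X\le Q_t-Q_{t+1}\big)\ge\alpha.\tag{9}$$
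If $\Pr(A)<\alpha$ this is impossible, and any sequence works. Otherwise define $y(\delta)=\min\{y:\Pr(A,\ \delta^\top X\le y)\ge\alpha\}$. This function is positively homogeneous, with $|y(\delta)|\le L|\delta|$. By (9),
$$Q_{t+1}\le\max\{q+Ls,\ Q_t-y(\delta_t)\}.$$

The halfspaces $\{x:\delta^\top x\ge y(\delta)\}$, for $\delta\ne0$, have no common point, because such a point would have depth at least α. Those for the signed coordinate directions have compact intersection, so some finite subfamily already has no common point. By Farkas' lemma and homogeneity, there are nonzero $\delta^{(1)},\dots,\delta^{(N)}$ with
$$\sum_l\delta^{(l)}=0,\qquad\sum_ly(\delta^{(l)})>0 .$$
Scale them so that $\sum_l|\delta^{(l)}|\le s$, and cycle through them starting from $\theta_0=0$. Then $\sum_{j<t}y(\delta_j)\to\infty$, while the sum over any stretch of consecutive rounds is at least $-Ls$. Unrolling the recursion gives $Q_t\le q+2Ls$ for all large $t$. Hence $a_t\le\bar\mu+q+3Ls$. ∎
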